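\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mov}{\mathrm{MOV}_C}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Constructive Election Control through Social Influence:\\ A 0.565-Approximation and 0.5903-Hardness for the Margin of Victory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker who seeds a message in a social network can shift votes toward a favored candidate. Wilder and Vorobeychik modeled this threat for plurality elections under the independent cascade model, where each influenced voter moves the candidate up one place. For any number of candidates, they approximated the largest expected gain in the margin of victory within $\frac13(1-1/e)\approx0.211$.

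We give a randomized polynomial-time $0.565$-approximation for the same problem, on arbitrary networks and with any number of candidates. We also prove that a $0.5903$-approximation is NP-hard on directed networks, already with three candidates. This locates the best achievable ratio to within five percent and separates it from the ratio $1-1/e$ for two candidates. The main tool is an inequality that charges the fluctuations of a cascade to overlap among the seeds of an optimal solution. The algorithm's running time is a polynomial of very high degree.
\end{abstract}

\section{Introduction}

Voters pass political messages on to one another, so an outside party can affect an election by paying for a small number of well-placed posts. To assess this threat, we need to know how well such a party can plan its campaign with limited computation. Wilder and Vorobeychik \cite{WV} formalized the question as \emph{election control through social influence}. In the constructive version, the attacker picks $k$ seed nodes, a message spreads from them by an independent cascade, and every voter who receives it moves a target candidate up one place. The margin of victory (MOV) objective is the expected gain in the target's plurality margin over the strongest opponent.

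With two candidates this is a submodular problem, and the approximation threshold is $1-1/e$. With more candidates, the attacker benefits both from winning votes and from taking them away from whichever opponent ends up strongest. The second benefit is a minimum of submodular functions, which by itself admits no constant approximation unless P $=$ NP \cite{WV}. The algorithm of \cite{WV} therefore optimizes only the first, and is shown to obtain $\frac13(1-1/e)$ of the optimum. We show that much of the second benefit can be recovered, but not all of it.

\medskip\noindent{\bf Summary of main results:} Our results concern constructive control with the MOV objective, in the model of \cite{WV}.
\begin{itemize}
\item With three candidates and a directed network, it is NP-hard to obtain a $0.5903$-approximation (Theorem \ref{thm:hard}).
\item With any number of candidates and any network, a randomized polynomial-time algorithm obtains a $0.565$-approximation with high probability (Theorem \ref{thm:main}).
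\item The analysis bounds the number of votes that the algorithm fails to take from an opponent, even if that opponent is chosen after the cascade has been observed (Lemma \ref{lem:missed}). This is where we use the independence of the edges.
\end{itemize}
We do not close the gap between the two constants. The algorithm is not meant to be practical, and we report no experiments.

\section{Related work}

The closest work is that of Wilder and Vorobeychik \cite{WV}, whose multicandidate theorem for constructive MOV we improve. Later papers mostly broaden the model. Cor\`o et al.\ \cite{CCDP} obtain the same ratio $\frac13(1-1/e)$ for scoring rules under a linear threshold process. Abouei Mehrizi et al.\ consider uncertain preferences \cite{ACCD} and multiple winners \cite{AD}. Castiglioni et al.\ \cite{CFLG,CFGL} allow messages about several candidates and changes to the network. The guarantee in \cite{CFLG} has a factor $\frac12$ in place of $\frac13$. The analogous ratio $\frac12(1-1/e)\approx0.316$ holds for the greedy algorithm in our setting, by \eqref{eq:lip} below. We know of no better published ratio for this problem, and of no hardness bound below $1-1/e$.

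Our techniques draw on influence maximization and submodular optimization. We use the live-edge view of Kempe et al.\ \cite{KKT}, the reverse reachable sets of Borgs et al.\ \cite{BBCL}, and the Poisson process analysis of Calinescu et al.\ \cite{CCPV}. The weight $e^{t-1}$ in our integrals comes from the non-oblivious search of Filmus and Ward \cite{FW} and Zhang et al.\ \cite{ZDCHY}. Turning a linear inequality of this kind into an algorithm by online learning follows \cite{ZDCHY,PA}. Setting aside influential elements first is standard in multiobjective submodular maximization \cite{CVZ,TWRTZ}. That literature treats a minimum of expectations, whereas we face the expectation of a minimum. The two differ because cascades need not be concentrated. Sadeh et al.\ \cite{SCK} exhibit large variance by means of critical branching, and our reduction uses the same phenomenon.

\section{Problem formulation}

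The voters are the $n$ nodes of a directed graph $G=(V,E)$. Each ranks the target $c_*$ and the opponents $c_1,\dots,c_\ell$, and votes for their first choice. Let $U_j$ be the set of voters who rank $c_j$ first and $c_*$ second, and let $U=\bigcup_jU_j$. These are the only voters whose vote the message can change. Let $D_j\ge0$ be the number of votes by which $c_j$ initially trails the strongest opponent, so that $\min_jD_j=0$.

\textbf{Social influence: }In a random \emph{scenario} $y$, each edge $(u,v)$ is live independently with probability $p_{u,v}$. Any node may be a seed. A seed set $S$ influences the set $R(S)$ of nodes reachable from it by live edges. Let $Q_v$ be the set of nodes from which $v$ is reachable. We write $R^X(S)$ and $Q_v^X$ for the same sets after the nodes of $X$ are deleted from the graph. In particular, $Q_v^X=\emptyset$ if $v\in X$.

We use two standard facts. The first is \emph{deferred decisions}. Suppose we reveal the outgoing edges of one node at a time, choosing each node based on what we have seen. Then the outgoing edges of the other nodes keep their original product distribution. The second is \emph{Harris's inequality} \cite{Harris}: increasing events determined by independent random bits are nonnegatively correlated.

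\textbf{Objective: }If $A$ is the set of influenced voters, the margin of $c_*$ grows by
\[
\phi(A)=|A\cap U|+\min_j\big(|A\cap U_j|+D_j\big).
\]
The problem is to maximize $\mov(S)=\E\,\phi(R(S))$ subject to $|S|\le k$, where $1\le k\le n$. Let $S^*$ be an optimal set of exactly $k$ nodes, with value $\opt$. We assume $U\neq\emptyset$, so $\opt\ge1$. For $A\subseteq A'$,
\begin{equation}\label{eq:lip}
|(A'\setminus A)\cap U|\;\le\;\phi(A')-\phi(A)\;\le\;2\,|(A'\setminus A)\cap U|.
\end{equation}
Hence the monotone submodular function $f(S)=\E|R(S)\cap U|$ satisfies $f\le\mov\le2f$. Throughout, $a=1-1/e$ and $x^+=\max(x,0)$.

\section{Elections with three candidates}

We first show that a second opponent makes the problem strictly harder to approximate. In our instances, votes are taken from $c_2$ steadily and from $c_1$ in rare large bursts. An attacker who covers less of the network suffers twice: a burst is less likely, and it is worth less when it comes. Since every node can be seeded, we must generate the bursts without creating a node that triggers one reliably.

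\begin{theorem}\label{thm:hard}
It is NP-hard to compute a $0.5903$-approximation to $\max_{|S|\le k}\mov(S)$ on directed networks, even with three candidates.
\end{theorem}

\begin{proof}
Feige \cite{Feige} proved that for every $\epsilon>0$, given a set system on $M$ elements and a number $k$, it is NP-hard to distinguish whether some $k$ sets cover all elements or every $k$ sets cover at most $(a+\epsilon)M$. We may assume that each element lies in some set. By duplicating all elements equally, we may also assume that $M\ge k^4$ and that $M$ exceeds any given constant. Asymptotic notation refers to $M\to\infty$.

Create a node for each set and each element, with an edge of probability $1$ from each set to each of its elements. The element nodes form $U_2$. Put $h=3M$ and $W=h^4$. Each element node is layer $0$ of a private gadget with $h$ further layers of $W$ nodes each. Every node of a layer has an edge of probability $1/W$ to every node of the next. The gadget ends in a block of $M$ voters from $U_1$, and every node of layer $h$ has an edge of probability $1/\lceil\sqrt h\rceil$ to every voter in the block. All other nodes rank $c_*$ last. We add isolated voters of this kind so that $D_1=D_2=0$.

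Suppose that an element node is influenced, and let $Z$ be the number of nodes reached in its layer $h$. If $z$ nodes are reached in one layer, the number in the next is $\mathrm{Bin}(W,1-(1-1/W)^z)$. This is within total variation distance $2z^2/W$ of $\mathrm{Poisson}(z)$. The branching process $(Z_i)$ with $Z_0=1$ and $\mathrm{Poisson}(1)$ offspring has $\E Z_i^2=i+1$, so we can couple $Z=Z_h$ except with probability $O(h^{-2})$. By the theorems of Kolmogorov and Yaglom \cite[Chapter I.9]{AN}, $\Pr[Z_h>0]\sim2/h$, and $Z_h/h$ conditioned on $Z_h>0$ converges to an exponential distribution. Therefore
\[
\Pr[Z>0]=\frac{2/3+o(1)}{M},\qquad \Pr[0<Z<h^{3/4}]=o(1/M).
\]
When $Z\ge h^{3/4}$, each voter of the block is reached with probability $1-o(1)$.

Now take a seed set of set nodes and element nodes that influences $\alpha M$ elements. Let $Y\sim\mathrm{Bin}(\alpha M,\Pr[Z>0])$ count their gadgets with $Z>0$. The number of influenced voters in $U_1$ differs from $MY$ by $o(M)$ in expected absolute value. So, uniformly in $\alpha$, the objective is
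\[
M\,\E\big[\alpha+Y+\min(\alpha,Y)\big]+o(M)=M\big(\theta(\alpha)+o(1)\big),\qquad \theta(\alpha)=\alpha\Big(\tfrac83-e^{-2\alpha/3}\Big).
\]
Other seeds are negligible. A node in layers $1,\dots,h$ reaches at most one node of layer $h$ in expectation, and hence at most $M/\sqrt h$ voters of $U$. Block nodes and isolated nodes reach only themselves. By \eqref{eq:lip}, $k$ such seeds add at most $2k(M/\sqrt h+1)=o(M)$.

The function $\theta$ is increasing. Thus $\opt\ge M(\theta(1)-o(1))$ in Feige's first case, and $\opt\le M(\theta(a+\epsilon)+o(1))$ in the second. Since $\theta(a)/\theta(1)=0.59022\ldots$, for small $\epsilon$ the set and element nodes of a $0.5903$-approximate solution influence more than $(a+\epsilon)M$ elements exactly in the first case.
\end{proof}

\section{Multiple candidates}

We now give an algorithm that comes close to this bound.

\begin{theorem}\label{thm:main}
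For any number of candidates, there is a randomized polynomial-time algorithm that, with high probability, returns a set $S$ with $|S|\le k$ and $\mov(S)\ge0.565\cdot\opt$.
\end{theorem}

For $\ell=1$ the greedy algorithm suffices \cite{WV}, so assume $\ell\ge2$. We will round a fractional seed set independently. To see the difficulty, consider a scenario with three tied opponents. Suppose that each has one block of voters, the blocks have equal size, and each block is reached by its own seeds of total weight $1$. Rounding reaches each block with probability $a$, and keeps only $(3a+a^3)/4\approx0.537$ of the value of reaching all three. To do better, we show that the algorithm can avoid such behavior unless the optimal solution also wastes part of its influence.

\subsection{The algorithm}

Fix $\epsilon=10^{-5}$ and $k_0=(32/\epsilon^2)^4$. Every quantity that we need is bounded by a polynomial in $n$ and is estimated by sampling, to inverse polynomial additive error. If $k<k_0$, we estimate the value of every seed set and return the best. Assume from now on that $k\ge k_0$.

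\textbf{Initial seeds: }Choose $S_0$ by $r=\lfloor\epsilon k\rfloor$ greedy steps on $f$, each within $1/k$ of the best possible gain. By submodularity, every node then has marginal gain at most $(f(S_0)+1)/r$. Let $\eta=(\hat f+2)/r$, where $\hat f$ estimates $f(S_0)$ to within $1$. Then
\begin{equation}\label{eq:eta}
f(S_0\cup\{u\})-f(S_0)\;\le\;\eta\;\le\;\frac{8\,\opt}{\epsilon k}\qquad\text{for all }u\in V.
\end{equation}

\textbf{Fractional seeds: }Let $s\in\mathbb{R}_{\ge0}^V$ have $\sum_us_u=k$, and write $s(Q)=\sum_{u\in Q}s_u$. Each node $u$ arrives according to a Poisson process of rate $s_u$, independently of the other nodes and of $y$. Let $P_t$ be the set of nodes that have arrived by time $t$, and put
\[
A_t=R(S_0\cup P_t),\qquad \Phi(s)=\E\,\phi(A_1).
\]

\textbf{Scores: }A \emph{score} is a map $s\mapsto\sigma(s)\in\mathbb{R}^V$ with entries of size $O(n)$, which can be estimated to any inverse polynomial accuracy in randomized polynomial time without knowledge of $S^*$. For two quantities $Y,Y'$ that depend on $s$, we write $Y\succeq Y'$ if some score satisfies
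\[
Y(s)+\langle\sigma(s),\one_{S^*}-s\rangle\ \ge\ Y'(s)\qquad\text{for all }s.
\]
Such relations can be chained, added, and multiplied by positive constants. The rest of the analysis proves the following lemma. Its score is a fixed linear combination of the scores named in the proofs below.

\begin{lemma}\label{lem:score}
$\Phi\succeq(\rho-\epsilon)\,\opt$, where $\rho=0.56508$.
\end{lemma}

\begin{algorithm}
\caption{Algorithm for the constructive MOV objective, $k\ge k_0$}\label{alg}
\begin{algorithmic}[1]
\State Compute $S_0$ and $\eta$, and set $s^1_u\gets k/n$ for all $u$
\For{$i=1,\dots,T$}
\State $\hat\sigma\gets$ an estimate of $\sigma(s^i)$, for the score of Lemma \ref{lem:score}
\State $s_u^{i+1}\gets s_u^i\exp(\zeta\hat\sigma_u)$ for all $u$, rescaled to have sum $k$
\EndFor
\For{polynomially many trials}
\State Pick $i\le T$ uniformly, draw $P_1$ using $s^i$, and set $S\gets S_0\cup P_1$
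\State If $|S|>k$, replace $S$ by a uniformly random subset of size $k$
\EndFor
\State\Return the trial with the largest estimated $\mov(S)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $C=O(n)$ bound the entries of the estimated scores. With $\zeta=\sqrt{2\ln n/T}/C$, the exponential weights rule has average regret at most $C\sqrt{2\ln n/T}$ against every probability vector \cite[Theorem 2.2]{CL}. We apply this to $\one_{S^*}/k$. For polynomially large $T$ and sufficiently accurate estimates, the average of $\langle\sigma(s^i),\one_{S^*}-s^i\rangle$ is at most $\epsilon$. By Lemma \ref{lem:score}, the average of $\Phi(s^i)$ is at least $(\rho-2\epsilon)\opt$.

If $|S|>k$, a random $k$-subset $S'$ has $\E f(S')\ge(k/|S|)f(S)$ by submodularity. It follows that $f(S)\le(|S|/k)\opt$ and $f(S)-\E f(S')\le(|S|/k-1)\opt$. Also $\E(|S|-k)^+\le\epsilon k+\sqrt k\le2\epsilon k$. By \eqref{eq:lip}, trimming costs at most $4\epsilon\,\opt$ in expectation.

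A trial thus has expected value at least $(\rho-6\epsilon)\opt$, and its value never exceeds $\opt$. So it attains $(\rho-7\epsilon)\opt$ with probability at least $\epsilon$. With high probability, the returned set has value at least $(\rho-8\epsilon)\opt=0.565\cdot\opt$.
\end{proof}

\subsection{Voters that the algorithm misses}

For a voter $v$, let $z_v=s(Q_v)$ be the fractional weight that reaches $v$, and let $m_v=|S^*\cap Q_v|$ be the number of optimal seeds that do. For a function $h(z,m)$, write
\[
\T[h]=\E\sum_{v\in U\setminus A_0}h(z_v,m_v).
\]
Given $y$, a voter $v\notin A_0$ lies outside $A_t$ with probability $e^{-tz_v}$.

Suppose that weights $\omega_v\in[-1,1]$ are computed efficiently from $s$, $y$, the arrivals and independent coins. Then
\begin{equation}\label{eq:free}
\E\sum_{v\in U}\omega_v(m_v-z_v)=\langle\sigma,\one_{S^*}-s\rangle\quad\text{for the score}\quad\sigma_u=\E\sum_{v\in U}\omega_v\one[u\in Q_v].
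\end{equation}
So terms of this form may be added or dropped in a relation $\succeq$. For example, we may exchange
\[
g(z)=\min(1,z)\qquad\text{and}\qquad \hat g(z,m)=g(z)+\one[z<1](m-z).
\]
Note that $\hat g(z,m)\ge\one[m\ge1]$.

For a fixed set $A\subseteq V$, define
\[
H_j(A)=\sum_{v\in U_j}\E\,g\big(s(Q_v^A)\big),\qquad f_u(A)=\E|R^A(u)\cap U|.
\]
Both are nonincreasing in $A$. By deferred decisions, $H_j(A_t)$ is the conditional expectation of $\sum_{v\in U_j\setminus A_t}g(z_v)$ given the process up to time $t$. It measures the votes that can still be taken from $c_j$. By \eqref{eq:eta}, $\E f_u(A_t)\le\E f_u(A_0)\le\eta$.

We would like $H_j(A_t)$ to decay like $e^{-t}$ on typical runs, and not only on average. For that we can rely only on small decrements. Put $\delta=\eta\sqrt k$ and
\[
B_{j,u}(A)=\E\min\big\{\delta,\ H_j(A)-H_j(A\cup R^A(u))\big\}.
\]
The next lemma says that the optimal seeds supply enough small decrements, up to a penalty
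\[
\Psi(z,m)=g(z)\one[m\ne1]+\tfrac{12}{7}(m-1)^++\tfrac38\,g(z)^2\,\one[m=0].
\]
The penalty vanishes for voters who are reached by exactly one optimal seed.

\begin{lemma}\label{lem:block}
For every $A\subseteq V$ and every $j$,
\[
H_j(A)-\sum_{u\in S^*}B_{j,u}(A)\ \le\ \sum_{v\in U}\E\,\Psi\big(s(Q_v^A),|S^*\cap Q_v^A|\big)+f(S_0)+3k^{-1/4}\sum_{u\in S^*}f_u(A).
\]
\end{lemma}

\begin{proof}
In this proof, $R$, $Q_v$, $z_v$ and $m_v$ refer to the graph with $A$ deleted, and $f_u=f_u(A)$. Seeds in $A$ contribute nothing, and we ignore them. The function $f$ still refers to $G$.

We start with an identity. Fix $v$ and a function $h$ of node sets with $h(\emptyset)=0$, and let $\bar h(X)=\E\,h(Q_v^X)$. For fixed sets $X$ and $F$,
\begin{equation}\label{eq:id}
\bar h(X)-\E\,\bar h\big(X\cup R^X(F)\big)=\E\big[h(Q_v^X)\,\one[F\cap Q_v^X\ne\emptyset]\big].
\end{equation}
Indeed, deleting $R^X(F)$ empties $Q_v^X$ if $F$ meets it, and otherwise leaves it unchanged. Moreover, once $R^X(F)$ has been revealed, the edges among the remaining nodes have their original distribution.

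Let $b(X)=H_j(A)-H_j(A\cup X)$, which is nondecreasing and has $b(\emptyset)=0$. Taking $h(Q)=g(s(Q))$ in \eqref{eq:id} gives
\begin{equation}\label{eq:b}
\E\,b(R(u))=\sum_{v\in U_j}\E\big[g(z_v)\one[u\in Q_v]\big]\le f_u.
\end{equation}
The left side of the lemma therefore equals
\begin{equation}\label{eq:split}
\sum_{v\in U_j}\E\big[g(z_v)(1-m_v)\big]+\sum_{u\in S^*}\E\big(b(R(u))-\delta\big)^+.
\end{equation}
Call $u\in S^*$ \emph{heavy} if $f_u>\eta k^{1/4}$, and \emph{light} otherwise. Put $o_{uv}=\E\big[g(z_v)\one[u\in Q_v,\,m_v\ge2]\big]$.

\emph{Heavy seeds.} Let $S_h$ be the set of heavy seeds. We bound their terms in \eqref{eq:split} by \eqref{eq:b}, and separate the cases $m_v\ge2$ and $m_v=1$. The second case contributes at most $f(S_h)\le f(S_0)+\eta|S_h|$ in total. Hence
\begin{equation}\label{eq:heavy}
\sum_{u\in S_h}\E\big(b(R(u))-\delta\big)^+\le\sum_{u\in S_h}\sum_{v\in U_j}o_{uv}+f(S_0)+k^{-1/4}\sum_{u\in S_h}f_u.
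\end{equation}

\emph{Light seeds.} For each light $u$, run a breadth-first search from $u$ in its own independent scenario $y_u$. Processing a node means revealing its outgoing edges. Halt just before processing a node that would raise $b$ of the processed set above $\delta$. Let $X_u$ be the final processed set, and let $F_u$ be the set of nodes discovered but not processed. Then $b(X_u)\le\delta$. Also, $F_u\ne\emptyset$ only if $b(R(u))>\delta$, which has probability at most $f_u/\delta\le k^{-1/4}$.

We now continue the search in the scenario $y$. Define a function of $y$ by
\[
w_{uv}=\Pr\big[F_u\cap Q_v^{X_u}\ne\emptyset\ \big|\ y\big]\le k^{-1/4},
\]
where $Q_v^{X_u}$ is evaluated in $y$. By deferred decisions, $X_u\cup R^{X_u}(F_u)$ has the distribution of $R(u)$. In particular,
\begin{equation}\label{eq:meanw}
\E\,w_{uv}=\Pr[u\in Q_v]-\Pr[v\in X_u].
\end{equation}
Using \eqref{eq:id} and $Q_v^{X_u}\subseteq Q_v$, we also get
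\begin{equation}\label{eq:light}
\E\big(b(R(u))-\delta\big)^+\le\E\,b(R(u))-\E\,b(X_u)\le\sum_{v\in U_j}\E\big[g(z_v)w_{uv}\big].
\end{equation}
Fix $v\in U_j$. Let $w=\sum_uw_{uv}$ and $\pi_v=\sum_u\Pr[u\in Q_v]$, where both sums run over light seeds. We bound $\E[g(z_v)w]$ separately on the events $m_v\ge1$ and $m_v=0$.

\emph{The event $m_v\ge1$.} For a light $u$, let $h(Q)=g(s(Q))\,\one[Q\cap(S^*\setminus\{u\})\neq\emptyset]$. This function is nondecreasing, so
\[
h(Q_v)\,\one[F_u\cap Q_v^{X_u}\ne\emptyset]\le\big(h(Q_v)-h(Q_v^{X_u})\big)+h(Q_v^{X_u})\,\one[F_u\cap Q_v^{X_u}\ne\emptyset].
\]
Taking expectations and applying \eqref{eq:id} twice,
\[
\E[h(Q_v)w_{uv}]\le\big(\bar h(\emptyset)-\E\bar h(X_u)\big)+\big(\E\bar h(X_u)-\E\bar h(R(u))\big)=\E\big[h(Q_v)\one[u\in Q_v]\big]=o_{uv}.
\]
If $m_v\ge1$, then $Q_v$ meets $S^*\setminus\{u\}$ or contains $u$. In the latter case we use $w_{uv}\le k^{-1/4}$. This yields
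\begin{equation}\label{eq:hit}
\E\big[g(z_v)\,w\,\one[m_v\ge1]\big]\le\sum_{u\text{ light}}o_{uv}+k^{-1/4}\pi_v.
\end{equation}

\emph{The event $m_v=0$.} Let $u_1,\dots,u_p$ be the light seeds, and abbreviate $y_{u_i},X_{u_i},F_{u_i},w_{u_iv}$ by $y_i,X_i,F_i,w_i$. We claim that
\begin{equation}\label{eq:union}
\E\Big[w-1+\prod_i(1-w_i)\Big]\le\E(m_v-1)^+.
\end{equation}
To prove this, define disjoint sets $I_1,\dots,I_p$ in turn. The set $I_i$ consists of the nodes reachable from $u_i$ in $y_i$ after $I_1,\dots,I_{i-1}$ are deleted. By deferred decisions, their union is distributed as $R(\{u_1,\dots,u_p\})$.

Assemble a scenario $y'$ as follows. A node in $I_i\setminus X_i$ takes its outgoing edges from $y_i$, and every other node draws them afresh. Condition on the $p$ halted searches, and grow $I_1,\dots,I_p$ one node at a time. Whenever a node's edges are copied to $y'$, they have not been looked at before. So $y'$ has the distribution of $y$ and is independent of all pairs $(X_i,F_i)$.

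Suppose that $v\in I_i\setminus X_i$. Take a path from $u_i$ to $v$ inside $I_i$ that is live in $y_i$. Its longest final segment avoiding $X_i$ starts in $F_i$ and is live in $y'$. Hence $F_i$ meets $Q_v^{X_i}$ in $y'$. The pairs $(X_i,F_i)$ are independent, so with $m'=|Q_v\cap\{u_1,\dots,u_p\}|$,
\[
\E\Big[1-\prod_i(1-w_i)\Big]\ge\sum_i\Pr[v\in I_i\setminus X_i]\ge\Pr[m'\ge1]-\sum_i\Pr[v\in X_i].
\]
By \eqref{eq:meanw}, $\E w=\E m'-\sum_i\Pr[v\in X_i]$. Subtracting proves \eqref{eq:union}, because $m'-\one[m'\ge1]\le(m_v-1)^+$.

Next, $e^{-w}\le\prod_i(1-w_i)+\frac12\sum_iw_i^2$, and $\E\sum_iw_i^2\le k^{-1/4}\pi_v$. For $0\le x<1$, maximizing over $w\ge0$ shows that
\[
xw-(w-1+e^{-w})\le x+(1-x)\ln(1-x)=\sum_{i\ge2}\frac{x^i}{i(i-1)}.
\]
Take $x=\frac7{12}g(z_v)$ and multiply by $\frac{12}7$. Since $g\le1$ and $1-\frac57\ln\frac{12}5<\frac38$, we obtain
\[
g(z_v)w\le\tfrac{12}7(w-1+e^{-w})+\tfrac38g(z_v)^2.
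\]
The first term on the right is nonnegative, so \eqref{eq:union} gives
\begin{equation}\label{eq:miss}
\E\big[g(z_v)\,w\,\one[m_v=0]\big]\le\E\Big[\tfrac{12}7(m_v-1)^++\tfrac38g(z_v)^2\one[m_v=0]\Big]+k^{-1/4}\pi_v.
\end{equation}

Finally, substitute \eqref{eq:heavy}, \eqref{eq:light}, \eqref{eq:hit} and \eqref{eq:miss} into \eqref{eq:split}. We have $\sum_{u\in S^*}o_{uv}=\E\big[g(z_v)m_v\one[m_v\ge2]\big]$ and $1-m+m\one[m\ge2]=\one[m\ne1]$. Also $\sum_{v\in U_j}\pi_v\le\sum_{u\in S^*}f_u$. As $\Psi\ge0$, we may extend the sum from $U_j$ to $U$, and the lemma follows.
\end{proof}

We can now bound the votes that the optimum takes from an opponent and the algorithm does not. The opponent may depend on the outcome of the algorithm's cascade.

\begin{lemma}\label{lem:missed}
Let $J\in\{1,\dots,\ell\}$ be computed efficiently from $s$, $A_0$, $A_1$ and independent coins. Then
\[
\E\big|U_J\cap R(S^*)\setminus A_1\big|\ \preceq\ \tfrac1e\,\E H_J(A_0)+\T[K\Psi]+af(S_0)+\epsilon\,\opt,\qquad\text{where }K(z)=\int_0^1e^{t-1}e^{-tz}\,dt.
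\]
\end{lemma}

\begin{proof}
The left side is at most $\E\sum_{v\in U_J\setminus A_1}\hat g(z_v,m_v)$. By \eqref{eq:free}, it is $\preceq\E H_J(A_1)$.

Let $b_j(t)\ge0$ be the drop in $H_j(A_t)$ at an arrival time $t$, and put
\[
N_j=\sum_{\text{arrivals }t\le1}e^{t-1}\min\{\delta,b_j(t)\}-\int_0^1e^{t-1}\sum_us_uB_{j,u}(A_t)\,dt.
\]
Tracking the change of $e^{t-1}H_j(A_t)$ over $[0,1]$ shows that, on every run and for every $j$,
\begin{equation}\label{eq:path}
H_j(A_1)\le\tfrac1eH_j(A_0)+\int_0^1e^{t-1}\Big(H_j(A_t)-\sum_us_uB_{j,u}(A_t)\Big)dt-N_j.
\end{equation}
By deferred decisions, $N_j$ is a sum of jumps minus its compensator. So $\E N_j^2$ is the expected sum of the squared jumps. The jumps are at most $\delta$ each and at most $H_j(A_0)$ in total. Moreover, $\sum_j\E H_j(A_0)\le\sum_us_u\E f_u(A_0)\le k\eta$. Therefore
\[
\E|N_J|\le\Big(\sum_j\E N_j^2\Big)^{1/2}\le\sqrt{\delta k\eta}=\eta k^{3/4}.
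\]

Set $j=J$ in \eqref{eq:path} and take expectations. The vector $\sigma_u=\E\int_0^1e^{t-1}B_{J,u}(A_t)\,dt$ is a score: it is Lipschitz in the values of $H_j$, so nested sampling estimates it. Using this score, we replace $\sum_us_uB_{J,u}$ by $\sum_{u\in S^*}B_{J,u}$. Now apply Lemma \ref{lem:block} with $A=A_t$. Its right side does not depend on $j$, and has expectation at most
\[
\T[e^{-tz}\Psi]+f(S_0)+3\eta k^{3/4}.
\]
Integrating against $e^{t-1}$ proves the lemma, since $4\eta k^{3/4}\le\epsilon\,\opt$ by \eqref{eq:eta} and $k\ge k_0$.
\end{proof}

\subsection{Bounding the margin of victory}

We measure all gains relative to $A_0$. Let $d_j\ge0$ be the number of votes by which $c_j$ trails the strongest opponent once $A_0$ is influenced. Define
\[
x_j=|U_j\cap A_1\setminus A_0|,\qquad \mu=\min_j(x_j+d_j),\qquad\mu_{-i}=\min_{j\ne i}(x_j+d_j).
\]
Define $x_j^*$ and $\mu^*$ in the same way, with $R(S^*)$ in place of $A_1$. Then
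\begin{equation}\label{eq:alg}
\Phi=\mov(S_0)+\T[1-e^{-z}]+\E\mu.
\end{equation}

We split $\mu^*$ into \emph{levels} $\tau=1,\dots,\mu^*$. Opponent $j$ is \emph{active} at level $\tau$ if $d_j<\tau$. Let $q(\tau)\ge1$ be the number of active opponents. Since $x_j^*\ge\mu^*-d_j$, we can choose distinct voters $v_{j,\tau}\in U_j\cap R(S^*)\setminus A_0$, one for each level and each opponent active there. Let $\xi=\sum_jx_j^*-\sum_\tau q(\tau)$ count the voters left over. Then
\begin{equation}\label{eq:opt}
\opt\le\mov(S_0\cup S^*)=\mov(S_0)+\E\Big[\xi+\sum_\tau\big(q(\tau)+1\big)\Big].
\end{equation}

Our first bound on $\mu$ deals with one opponent at a time.

\begin{lemma}\label{lem:one}
Let the index $i$ be computed efficiently from $s$, $A_0$ and independent coins. Then
\[
\E\mu\ \succeq\ \E\big[a\min(x_i^*+d_i,\mu_{-i})+(1-a)\min(d_i,\mu_{-i})\big].
\]
\end{lemma}

\begin{proof}
Condition on $y$ and the coins. The function $\Gamma(x)=\E\min(x,\mu_{-i})$ is concave and nondecreasing. Hence $h(S)=\Gamma(d_i+|U_i\cap R(S)\setminus A_0|)$ is monotone submodular. By Harris's inequality,
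\[
\E\mu=\sum_{\tau\ge1}\Pr[x_i+d_i\ge\tau,\ \mu_{-i}\ge\tau]\ge\sum_{\tau\ge1}\Pr[x_i+d_i\ge\tau]\Pr[\mu_{-i}\ge\tau]=\E\,h(P_1).
\]
Let $\psi(t)=\E\,h(P_t)$ and $\sigma_u(t)=\E[h(P_t\cup\{u\})-h(P_t)]$. Then $\psi'(t)=\langle\sigma(t),s\rangle$, and submodularity gives
\[
h(S^*)\le\psi(t)+\psi'(t)+\langle\sigma(t),\one_{S^*}-s\rangle.
\]
Integrating against $e^{t-1}$ yields
\[
a\,h(S^*)+(1-a)h(\emptyset)\le\psi(1)+\Big\langle\int_0^1e^{t-1}\sigma(t)\,dt,\ \one_{S^*}-s\Big\rangle.
\]
Now average over $y$ and the coins. The averaged integral is a score.
\end{proof}

This gives a bound level by level. Let $L(z)=(e^{-z}-e^{-1})^+$, let $\gamma_1=a/2+a^3$, and let $\gamma_q=a^q$ for $q\ge2$.

\begin{lemma}\label{lem:levels}
$\E\mu\ \succeq\ \E\sum_\tau\gamma_{q(\tau)}-a^2\,\T\big[L(z)\one[m\ge1]\big]$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:one} with $i$ chosen uniformly from the two opponents with the smallest $d_j$. Let $\chi_\tau$ indicate that $v_{j,\tau}\in A_1$ for all $j\ne i$ that are active at level $\tau$. For each $j\neq i$, the levels $\tau\le d_j$ contribute at most $d_j$ to $\sum_\tau\chi_\tau$, and the others contribute at most $x_j$. So $\sum_\tau\chi_\tau\le\mu_{-i}$. It follows that
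\[
\min(x_i^*+d_i,\mu_{-i})\ge\sum_\tau\chi_\tau,\qquad\min(d_i,\mu_{-i})\ge\sum_{\tau\le\min(d_i,\mu^*)}\chi_\tau.
\]
Thus level $\tau$ contributes $a\chi_\tau$ if $i$ is active there, and $\chi_\tau$ otherwise.

Fix $y$ and a level with $q$ active opponents, and write $L_j=L(z_{v_{j,\tau}})\in[0,a]$. Voter $v_{j,\tau}$ is influenced with probability at least $a-L_j$. By Harris's inequality, $\E[\chi_\tau\mid y,i]\ge\prod(a-L_j)$, where the product runs over active $j\ne i$.

If $q\ge2$, then $i$ is active and the level contributes at least $a^q-a^{q-1}\sum_{j\ne i}L_j$. After averaging over $i$, each $L_j$ is subtracted with coefficient $a/2\le a^2$ when $q=2$, and at most $a^2$ when $q\ge3$. If $q=1$ and $j$ is the active opponent, the average contribution is at least $a-L_j/2\ge\gamma_1-a^2L_j$. The voters $v_{j,\tau}$ are distinct and have $m_v\ge1$, so summing over levels proves the lemma.
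\end{proof}

We will mix this bound with two others that come from Lemma \ref{lem:missed}, using the constants
\[
\lambda=0.182,\qquad\beta=1-\lambda-\lambda/a=0.53008\ldots
\]
All of the penalties can then be paid from the votes that the algorithm wins beyond an $a$ fraction of the optimum's. This is the content of the following inequality, which we verify in the appendix.

\begin{lemma}\label{lem:num}
Let $\omega(z)=(1+\beta a^2\one[z<1])K(z)$, which lies in $[0,1]$. For all $z\ge0$ and all integers $m\ge0$,
\[
1-e^{-z}+\omega(z)(m-z)\ \ge\ \big(a+\beta a^2L(z)\big)\one[m\ge1]+\tfrac\lambda e\big(\hat g(z,m)-\one[m\ge1]\big)+2\lambda K(z)\Psi(z,m).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Given $A_0$, estimate all of the $H_j(A_0)$ from independent samples, so that the largest error has expectation at most $\epsilon/2$. Let $i$ and $i'$ be the indices with the largest and second largest estimates. Put
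\[
\Pi=\T[K\Psi]+af(S_0)+2\epsilon\,\opt.
\]

Let $J$ attain the minimum in $\mu$. Then $\mu^*-\mu\le x_J^*-x_J\le|U_J\cap R(S^*)\setminus A_1|$, and $\E H_J(A_0)\le\E H_i(A_0)+\epsilon$. Lemma \ref{lem:missed} gives
\begin{equation}\label{eq:first}
\E\mu\ \succeq\ \E\mu^*-\tfrac1e\E H_i(A_0)-\Pi.
\end{equation}
Next let $J'\ne i$ attain the minimum in $\mu_{-i}$. Then $(\mu^*-\mu_{-i})^+\le|U_{J'}\cap R(S^*)\setminus A_1|$, and $\E H_{J'}(A_0)\le\E H_{i'}(A_0)+\epsilon$. Lemmas \ref{lem:one} and \ref{lem:missed} give
\begin{equation}\label{eq:second}
\E\mu\ \succeq\ a\,\E\min(\mu^*,\mu_{-i})\ \succeq\ a\Big(\E\mu^*-\tfrac1e\E H_{i'}(A_0)-\Pi\Big).
\end{equation}
Since $i\ne i'$, we have $x_i^*+x_{i'}^*\le2\mu^*+\xi$. Exchanging $g$ for $\hat g$ by \eqref{eq:free}, we get
\begin{equation}\label{eq:top}
\E\big[H_i(A_0)+H_{i'}(A_0)\big]\ \preceq\ \E[2\mu^*+\xi]+\T\big[\hat g-\one[m\ge1]\big].
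\end{equation}

Add Lemma \ref{lem:levels}, \eqref{eq:first} and \eqref{eq:second} with weights $\beta$, $\lambda$ and $\lambda/a$, which sum to $1$. By \eqref{eq:alg} and \eqref{eq:top},
\begin{align*}
\Phi\ \succeq\ &\mov(S_0)-2\lambda af(S_0)-\epsilon\,\opt+\E\Big[\sum_\tau\big(\beta\gamma_{q(\tau)}+2\lambda a\big)-\tfrac\lambda e\,\xi\Big]\\
&+\T\Big[1-e^{-z}-\beta a^2L(z)\one[m\ge1]-\tfrac\lambda e\big(\hat g-\one[m\ge1]\big)-2\lambda K\Psi\Big].
\end{align*}
By Lemma \ref{lem:num} and \eqref{eq:free}, the second line is $\succeq a\,\T\big[\one[m\ge1]\big]=a\,\E[\xi+\sum_\tau q(\tau)]$. As $f(S_0)\le\mov(S_0)$,
\[
\Phi\ \succeq\ (1-2\lambda a)\mov(S_0)+\E\Big[\big(a-\tfrac\lambda e\big)\xi+\sum_\tau\big(a\,q(\tau)+\beta\gamma_{q(\tau)}+2\lambda a\big)\Big]-\epsilon\,\opt.
\]

It remains to compare coefficients with \eqref{eq:opt}. We have $1-2\lambda a>0.76$ and $a-\lambda/e>0.5651$. For $q=1,2,3,4$, the ratio $(aq+\beta\gamma_q+2\lambda a)/(q+1)$ exceeds $0.581$, $0.568$, $0.56508$ and $0.568$, respectively. For $q\ge5$ it is at least $(aq+2\lambda a)/(q+1)\ge(5a+2\lambda a)/6>0.5651$. All of these numbers are at least $\rho$.
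\end{proof}

\section{Conclusion}

For constructive control of the expected plurality margin under independent cascades, an efficient attacker can secure $0.565$ of the optimum against any number of opponents, while securing $0.5903$ is NP-hard. Additional candidates thus give an election some computational protection beyond the two-candidate threshold $1-1/e$, but only a little. The exact threshold remains open, as does the design of a practical algorithm with a similar guarantee. Our results do not address destructive control or the probability of victory.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:num}]
Write $K=K(z)$ and $\nu=\beta a^2$, so that $0.211<\nu<0.212$. The function $K$ is decreasing, with $K(0)=a$ and $K(1)=1/e$. Direct integration gives $(1-z)K=e^{-z}-e^{-1}$. Hence
\[
1-e^{-z}=a+K(z-1),\qquad L(z)=K(1-z)^+,
\]
where $K$ multiplies the bracket that follows it, here and below. We also use that $\Psi(z,1)=0$, and that $2\lambda\Psi(z,m)\le2\lambda\cdot\frac{19}7(m-1)=0.988\,(m-1)$ for $m\ge2$.

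\emph{Case $z\ge1$.} The left side is $a+K(m-1)$, and we have $L(z)=0$ and $\hat g=1$. For $m\ge1$, the right side is at most $a+0.988\,K(m-1)$. For $m=0$, we need $a-K\ge\lambda/e+\frac{11}4\lambda K$. Since $K\le1/e$, this follows from $e-2>\frac{15}4\lambda=0.6825$.

\emph{Case $z<1$ and $m\ge1$.} The left side is $a+\nu L(z)+(1+\nu)K(m-1)$. Here $\hat g=m$ and $K\ge1/e$. So the right side is at most $a+\nu L(z)+(\lambda+0.988)K(m-1)$, and $\lambda+0.988=1.17<1+\nu$.

\emph{Case $z<1$ and $m=0$.} The left side is $a-(1+\nu z)K$, and the right side is $2\lambda(z+\frac38z^2)K$. As $\nu+2\lambda<0.576$, it suffices to show that
\begin{equation}\label{eq:last}
a/K\ge1+0.576\,z+0.1365\,z^2\qquad(0\le z\le1).
\end{equation}
We have $a/K=(e-1)\,\kappa(1-z)$, where $\kappa(x)=x/(e^x-1)$. As a function of $z$, this has value $1$ and derivative $1/(e-1)>0.5819$ at $z=0$. The Bernoulli series
\[
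\kappa''(x)=\frac16-\frac{x^2}{60}+\frac{x^4}{1008}-\cdots
\]
alternates, with terms of decreasing size on $[0,1]$. Thus $\kappa''(1-z)\ge\frac16-\frac{1-z}{60}=\frac3{20}+\frac z{60}$. Integrating twice,
\[
a/K\ge1+0.5819\,z+0.1288\,z^2+0.0047\,z^3.
\]
This exceeds the right side of \eqref{eq:last} by $z(0.0059-0.0077z+0.0047z^2)$. The quadratic factor has negative discriminant, so the difference is nonnegative.
\end{proof}

\end{document}
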